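# FlatRank: Online Pairwise Learning to Rank with Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online pairwise learning to rank, a ranker learns from noisy preferences while paying for every pair of documents it displays in the wrong order. PairRank bounds this regret by $O(\log^4T)$ over $T$ rounds, and later work lowers the bound to $O(\log^2T)$. We show that the regret need not grow with $T$ at all. Suppose there are $d$ features, lists of at most $L$ documents, a preference gap $\Delta$, a feedback probability $p$, and score differences bounded by $B$. We give a polynomial-time algorithm whose expected total regret is $O\big(\frac dp(L^2+\Delta^{-2})\log\frac{dLB}{\Delta}\big)$, even for adversarial queries. A lower bound matches this up to a universal constant once $B/\Delta$ exceeds a constant multiple of $dL^2$. The algorithm redraws in each round the disjoint position pairs from which it learns. With the fixed adjacent pairs suggested for PairRank, we prove that the best worst-case growth is $\Theta(\log T)$.

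## 1 Introduction

Online learning to rank (OL2R) trains a ranker on the reactions of the users it is serving. Those users see every error made during training, so the total number of mis-ordered pairs is a natural measure of the cost of learning. Jia, Wang, Guo and Wang [1] analyzed this regret for a linear RankNet model. Their algorithm, PairRank, shuffles the documents whose order is still in doubt, and their main theorem bounds its regret by $O(d\log^4T)$. Jia and Wang [2, 3] later obtained $O(\log^2T)$, the best rate we know of for this problem.

These guarantees leave the true cost of learning open. They grow with the horizon, and no lower bound accompanies them. For linear rankers, they also need the observed feature differences to be drawn from a distribution with a nonsingular second moment matrix. Finally, they depend on the smallest slope of the sigmoid, which is exponentially small in the range of the scores.

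Two obstacles stand in the way of a better bound. The first is that standard confidence sets widen with time and must fail with probability about $1/T$, and each of these requirements costs a logarithm. The second is that a list of $L$ documents can contain about $L^2/2$ errors but yields at most $L/2$ disjoint comparisons. Comparing fixed neighbors can miss an error forever, while comparing uniformly random positions seldom tests a given local error.

In this work, we address both obstacles with an algorithm that we call FlatRank. It keeps PairRank's division into certain and uncertain pairs, but decides certainty with a damped estimator whose confidence radius does not grow. Uncertain pairs are oriented by a posterior sample, and documents are sorted by their number of wins. Two positions at distance $k$ are then compared with probability of order $1/k^2$. This rule makes the information gained in a round proportional to the regret paid in it, so the length of the list and the noise enter the bound as a sum, $L^2+\Delta^{-2}$. We prove that the resulting regret is bounded uniformly in $T$ and is minimax optimal over an explicit range of parameters. We also prove that no algorithm restricted to the fixed adjacent pairs has bounded worst-case regret. Our contribution is theoretical, and we report no experiments.

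## 2 Related Work

The closest work falls into three families. The first bounds the number of mis-ordered pairs in OL2R. PairRank [1] introduced the setting we use. olRankNet [2] extends it to neural rankers and states a regret of $O(\tilde d\log^2T)$, where $\tilde d$ is an effective dimension. P²NeurRank [3] reaches the same rate by perturbing the feedback. Its analysis is carried out for a linear ranker and has a burn-in period governed by the smallest eigenvalue of the feature covariance.

The second family proves horizon-free bounds for other problems. For binary classification with a finite class $\mathcal H$ and label bias $\Delta$, Ben-David, Pál and Shalev-Shwartz [4] bound the expected number of mistakes by $O(\Delta^{-2}\log|\mathcal H|)$. Wu, Grama and Szpankowski [5] extend this to general noise. Applying these results to a net of linear rankers, with one random comparison per round, would give regret of order $dL^2\Delta^{-2}p^{-1}\log(B/\Delta)$. That approach takes exponential time and pays the product of $L^2$ and $\Delta^{-2}$. In linear bandits, Zhang, He, Fan and Gu [6] learn only from uncertain contexts. Their regret is constant with high probability, but it is quadratic in $d$ and still grows with $T$ in expectation.

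The third family studies ranking from comparisons offline. Coppersmith, Fleischer and Rudra [7] analyze sorting by number of wins, and Lemma 4(a) below is their argument. Ailon, Begleiter and Ezra [8] sample pairs at a rate inversely proportional to their distance in the current ranking, and they charge a pair to its more displaced document. Our pair selection and Lemma 4(b) adapt these two ideas to disjoint pairs and cumulative regret.

Our estimators also build on known tools. The first is an Online Newton Step [9] with vanishing weights, a device that goes back to self-convergent weighted least squares [10]. The second is a tempered posterior, analyzed in the manner of Zhang [11]. The use of log-concave sampling to avoid the slope of the sigmoid follows Foster et al. [12].

## 3 Method

We first state the model, then describe FlatRank, and then bound its regret from above and below. Complete proofs are in the appendix.

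### 3.1 Problem Formulation

In round $t$, the ranker receives a query with $2\le L_t\le L$ documents, represented by vectors $x_1^t,\dots,x_{L_t}^t\in\mathbb R^d$. The query may depend arbitrarily on the past. The ideal ranking $\tau_t^*$ sorts the documents by decreasing score $x^\top\theta^*$, where $\theta^*$ is fixed and unknown. In [1], $\|x_i^t\|\le u$ and $\|\theta^*\|\le Q$. We rescale so that

$$\|x_i^t\|\le\tfrac12,\qquad \theta^*\in\Theta=\{\theta:\|\theta\|\le B\},\qquad B=\max\{1,2Qu\}.$$

The ranker displays a ranking $\tau_t$, where $\tau_t(i)$ is the position of document $i$. Let $K$ count the pairs on which two rankings disagree. The regret is

$$R_T=\mathbb E\sum_{t=1}^TK(\tau_t,\tau_t^*).$$

A pair $e=(i,j)$, with $i<j$, always belongs to a specific round $t$. With $\sigma(s)=1/(1+e^{-s})$, we write

$$x_e=x_i^t-x_j^t,\qquad s_e=x_e^\top\theta^*,\qquad \Delta_e=|\sigma(s_e)-\tfrac12|.$$

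As in [1], the ranker learns only from a set $D_t$ of disjoint position pairs, which we identify with the pairs of documents in those positions. The set is chosen before the clicks are seen, and it does not affect what the user is shown. Each $e=(i,j)\in D_t$ either stays silent or yields a label $y_e\in\{0,1\}$, where $y_e=1$ means that $i$ was preferred. Let $\mathcal G_t\subseteq D_t$ be the set of labelled pairs. We make three assumptions.

- **(A1) Gap.** Every pair satisfies $\Delta_e\ge\Delta>0$.
- **(A2) Noise.** The pairs of $D_t$ are resolved one at a time. Given everything that precedes the label, including the fact that $e$ is not silent, $y_e=1$ with probability $\sigma(s_e)$.
- **(A3) Observation.** Given everything up to and including the choice of $\tau_t$ and $D_t$, each pair of $D_t$ is labelled with probability at least $p>0$.

Here $\Delta$ is the $\Delta_{\min}$ of [1]. Assumption (A2) is the noise condition of their Proposition 1, whose justification uses only that the pairs are disjoint. Their proof counts every selected pair of a fully examined list as labelled, and under that convention (A3) holds with $p$ equal to their examination probability $p^*$. If pairs with equal clicks are silent, $p$ must also account for the chance that the two clicks differ. Some such condition is necessary, since nothing can be learned from a user who never clicks. We assume nothing about the distribution of the features.

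### 3.2 Online Pairwise Learning to Rank

FlatRank maintains two models. A point estimate settles the pairs that have become easy, and a posterior distribution handles the rest.

#### 3.2.1 Uncertainty Quantification

Set $\beta=1/(5B)$, $V=90dLB^2$, $\hat\theta_1=0$ and $M_1=L\cdot I$. For a pair $e$ of round $t$, define

$$\hat s_e=x_e^\top\hat\theta_t,\qquad \ell_e=x_e^\top M_t^{-1}x_e,\qquad r_e=\sigma(\hat s_e)-y_e\quad(\text{if }e\in\mathcal G_t).$$

After round $t$, we take a Newton step in which each label is weighted by its own uncertainty $\ell_e$:

$$M_{t+1}=M_t+\beta\sum_{e\in\mathcal G_t}\ell_er_e^2x_ex_e^\top,\qquad
\hat\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\|\theta-\hat\theta_t+M_{t+1}^{-1}\sum_{e\in\mathcal G_t}\ell_er_ex_e\Big\|_{M_{t+1}}.\tag{1}$$

Note that $0<\ell_e\le1/L$. Labels in well-explored directions receive little weight, so the total noise that enters the estimate stays finite. We measure the error on a pair by $\psi_e=(\sigma(\hat s_e)-\sigma(s_e))(\hat s_e-s_e)\ge0$.

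**Lemma 1 (Horizon-free confidence interval).** *There is a random variable $\zeta\ge0$, with $\mathbb P(\zeta>a)\le e^{-a}$ for all $a \ge 0$, such that $U=V(1+\zeta)$ satisfies:*

- *(a) $(\hat s_e-s_e)^2\le U\ell_e$ for every pair of every round;*
- *(b) $\sum_{t\ge1}\sum_{e\in\mathcal G_t}\ell_e\psi_e\le2U$;*
- *(c) $\sum_{t\ge1}\sum_{e\in\mathcal G_t}\ell_e^3r_e^2\le V$.*

The proof is in Appendix B.

**Definition 1 (Certain pair).** A pair $e$ is *certain* if $\hat s_e^{\,4}\ge V^3\ell_e$, and *uncertain* otherwise. We write $\mathcal G_t^u$ for the set of uncertain pairs in $\mathcal G_t$.

The threshold on $|\hat s_e|$ scales as $\ell_e^{1/4}$, while the confidence width scales as $\ell_e^{1/2}$. This slack lets the algorithm recover from unlucky noise without fixing a failure probability in advance.

#### 3.2.2 Learning from Uncertain Pairs

Let $P_\theta(y_e)$ be the probability of the label $y_e$ under parameter $\theta$. The second model is the density $w_t$ on $\Theta$ given by

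$$w_t(\theta)\propto e^{-\mathcal L_t(\theta)/4},\qquad \mathcal L_t(\theta)=-\sum_{t'<t}\ \sum_{e\in\mathcal G_{t'}^u}\log P_\theta(y_e).\tag{2}$$

Thus $\mathcal L_t$ is the RankNet loss, restricted to the pairs that were uncertain when they were shown.

Each $\theta\in\Theta$ defines a tournament on the documents of round $t$. Certain pairs are oriented by the sign of $\hat s_e$, and uncertain pairs by the sign of $x_e^\top\theta$, with ties broken by index.

#### 3.2.3 Ranking and Selecting Pairs

FlatRank samples a parameter from $w_t$ and sorts the documents by their wins in the resulting tournament. It then draws $D_t$ as follows.

**Definition 2 (Inverse-square matching).** Propose each position pair $\{a,b\}$ independently with probability $1/(16(a-b)^2)$. If the sum of $(a-b)^2$ over the proposals exceeds $2L^2$, return the empty set. Otherwise, return the proposals that share no position with another proposal.

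> **Algorithm 1: FlatRank**
>
> **Input:** $d$, $L$, $B$. For $t=1,2,\dots$:
>
> 1. Receive the documents and mark each pair as certain or uncertain.
> 2. Draw $\tilde\theta_t$ from a distribution within total variation distance $1/t^2$ of $w_t$.
> 3. Display the ranking $\tau_t$ that sorts by decreasing number of wins in the tournament of $\tilde\theta_t$, with ties broken by index.
> 4. Draw an inverse-square matching $D_t$ and collect its labels.
> 5. Update the two models by (1) and (2).

The algorithm does not need $T$, $\Delta$ or $p$. Its only costly step is the sampling. If $f$ is convex, $\Lambda$-Lipschitz and $\Lambda$-smooth on a ball of radius $B$, the density proportional to $e^{-f}$ can be sampled to total variation error $\varepsilon$ with $\mathrm{poly}(d,B,\Lambda,1/\varepsilon)$ gradient evaluations [13]. Here $\Lambda\le tL$, so round $t$ takes $\mathrm{poly}(d,L,B,t)$ arithmetic operations.

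### 3.3 Regret Analysis

Let $W_t(\theta)$ be the set of pairs that the tournament of $\theta$ orients wrongly in round $t$. It consists of a set $W_t^c$ of certain pairs, which does not depend on $\theta$, and a set $W_t^u(\theta)$ of uncertain pairs. Let $\mathcal F_t$ denote the history up to and including the query of round $t$.

We first bound the errors on certain pairs, and the total variance of the labels passed to the posterior.

**Lemma 2.** *With $N=10^6V^{10}\Delta^{-12}$,*

$$\mathbb E\sum_{t\ge1}\sum_{e\in\mathcal G_t\cap W_t^c}\Delta_e^2\le8,\qquad \mathbb E\sum_{t\ge1}\sum_{e\in\mathcal G_t^u}\dot\sigma(s_e)\le N.$$

Although $N$ is large, only its logarithm matters. It takes the place of the horizon in the analysis of the posterior.

**Lemma 3.** *Let $I_t(\theta)=\min\{1,\sum_{e\in\mathcal G_t\cap W_t^u(\theta)}\Delta_e^2\}$. Then*

$$\mathbb E\sum_{t\ge1}\int I_t\,dw_t\le6d\log(2B\sqrt N)+6.$$

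These two lemmas concern labelled pairs only. To pass to all pairs, we compare the displayed distance $k_e=|\tau_t(i)-\tau_t(j)|$ of a pair $e=(i,j)$ with its true distance $\rho_e=|\tau_t^*(i)-\tau_t^*(j)|$. We call $e$ *stretched* if $k_e>33\rho_e$.

**Lemma 4.** *In every round, (a) $K(\tau_t,\tau_t^*)\le4|W_t(\tilde\theta_t)|$, and (b) at most $|W_t(\tilde\theta_t)|/2$ pairs are stretched.*

**Lemma 5.** *Let $g=\min\{\Delta,1/L\}$ and $c_0=1/(32\cdot99^2)$. Every $\mathcal F_t$-measurable set $S$ of pairs of round $t$ satisfies*

$$\mathbb E\Big[\min\Big\{1,\sum_{e\in\mathcal G_t\cap S}\Delta_e^2\Big\}\,\Big|\,\mathcal F_t,\tilde\theta_t\Big]\ \ge\ c_0\,p\,g^2\Big(|S|-\tfrac12|W_t(\tilde\theta_t)|\Big).$$

*Proof sketch.* Score gaps add up along the ideal ranking, so a pair that is not stretched has $\Delta_e^2\gtrsim g^2k_e^2$. It is labelled with probability $\gtrsim p/k_e^2$. The distance cancels, and every such pair contributes at least a constant multiple of $pg^2$.

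We can now state the main result.

**Theorem 1.** *There is a universal constant $C$ such that, under (A1)–(A3) and for every $T$, the regret of FlatRank satisfies*

$$R_T\ \le\ C\,\frac dp\Big(L^2+\frac1{\Delta^2}\Big)\log\frac{dLB}{\Delta}.$$

*In particular, with probability one it displays the ideal ranking in all but finitely many rounds.*

*Proof sketch.* Apply Lemma 5 to $S=W_t(\theta)$ and average over $\theta\sim w_t$. Since $\tilde\theta_t$ has almost the same law as $\theta$, the subtracted term removes only half of the first term. By Lemma 4(a), what remains is at least a constant multiple of $pg^2$ times the regret of the round. Lemmas 2 and 3 bound the sum of the left-hand sides over all rounds. Appendix C proves Lemmas 2–5 and the theorem in full.

The next theorem shows that each factor in this bound is needed, including the logarithm.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $d,L\ge2$, $B\ge1$, $\Delta\le1/4$ and $p\in(0,1]$. For every sufficiently large $T$ and every algorithm, however it chooses $D_t$, some instance satisfying (A1)–(A3) has*

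$$R_T\ \ge\ c\,\frac dp\Big(L^2+\frac1{\Delta^2}\Big)\log\frac{B}{1200\,\Delta\sqrt d\,L\log L}.$$

*Proof sketch.* Successive queries ask for successive digits of the coordinates of $\theta^*$. A digit can be made to decide the order of two nearly tied documents, at a cost of order $1/(p\Delta^2)$. It can instead decide the order of two blocks of $L/2$ documents, at a cost of order $L^2/p$. See Appendix D.

Finally, we determine the growth rate for the particular pairing suggested in [1].

**Theorem 3.** *Suppose that $D_t=\{(1,2),(3,4),\dots\}$ in every round.*

- *(a) Let $d\ge2$, $L\ge4$ and $\Delta\le\min\{1/4,B/60\}$. For every algorithm and every $T$, some instance satisfying (A1)–(A3) has $R_T\ge\log(p\Delta^2T)/(200p\Delta^2)$.*
- *(b) There is an algorithm that, given $T\ge3$, has $R_T\le C'L^2p^{-1}\log T$ on every such instance, where $C'$ depends only on $d$, $B$ and $\Delta$.*

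*Proof sketch.* If the ideal list consists of two blocks of two documents, displaying it never tests the order of the blocks. The ranker must therefore pay to check that order, which gives (a). For (b), we move a doubtful pair to the top whenever one exists. See Appendix E.

**Remark 1.** Besides its growth in $T$, the bound displayed in Theorem 1 of [1] has a leading factor $d^2L^2/(p^2c_\mu^4\Delta^4)$, where $c_\mu$ is the smallest slope of the sigmoid and can be as small as $\dot\sigma(B)\le e^{-B}$. It also has a burn-in term that diverges as the smallest eigenvalue of the feature covariance tends to zero. Our Theorem 1 is linear in $1/p$ and, up to the logarithm, in $d$ and $\Delta^{-2}$. It involves neither $c_\mu$ nor an eigenvalue. Theorem 3(b) improves on the $\log^2T$ rate for linear rankers even if the fixed pairing is kept.

**Remark 2.** Theorems 1 and 2 agree up to a universal constant when $B/\Delta\ge C_0dL^2$ for a large universal $C_0$, because both logarithms are then of order $\log(B/\Delta)$. They agree up to the logarithmic factor when $B/\Delta\ge2400\sqrt d\,L\log L$. For comparison, a list of $L$ documents can satisfy (A1) only if $B/\Delta\ge4(L-1)$. We do not claim optimality in the remaining range. Our lower bounds concern the model (A1)–(A3), without the additional distributional assumption of [1].

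## 4 Conclusion

Under a preference gap, a linear ranker can be learned online at a finite expected cost, whatever the queries. FlatRank achieves this in polynomial time, and its regret is minimax optimal when $B/\Delta$ is at least a constant multiple of $dL^2$. The choice of training pairs matters: fixing them to be adjacent forces logarithmic regret.

Our constants are large and the certainty threshold is conservative, so the algorithm would need tuning before practical use. The optimal regret in very high dimension and the extension to neural rankers remain open.

## References

[1] Y. Jia, H. Wang, S. Guo and H. Wang. PairRank: Online pairwise learning to rank by divide-and-conquer. WWW 2021. arXiv:2103.00368.

[2] Y. Jia and H. Wang. Learning neural ranking models online from implicit user feedback. WWW 2022. arXiv:2201.06658.

[3] Y. Jia and H. Wang. Scalable exploration for neural online learning to rank with perturbed feedback. SIGIR 2022. arXiv:2206.05954.

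[4] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[5] C. Wu, A. Grama and W. Szpankowski. Robust online classification: From estimation to denoising. arXiv:2309.01698.

[6] W. Zhang, J. He, Z. Fan and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. ICML 2023. arXiv:2303.09390.

[7] D. Coppersmith, L. Fleischer and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. ACM Transactions on Algorithms, 2010.

[8] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. arXiv:1110.2136.

[9] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[10] L. Guo. Self-convergence of weighted least-squares with applications to stochastic adaptive control. IEEE Transactions on Automatic Control, 1996.

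[11] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

[12] D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: The importance of being improper. COLT 2018.

[13] S. Bubeck, R. Eldan and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. Discrete & Computational Geometry, 2018.

[14] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. Journal of the Royal Statistical Society B, 1977.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] S. Filippi, O. Cappé, A. Garivier and C. Szepesvári. Parametric bandits: The generalized linear case. NIPS 2010.

[17] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS 2011.

## Appendix A. Preliminaries

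We use the following standard facts.

**(P1)** We have $\dot\sigma(s)=\sigma(s)(1-\sigma(s))\le\min\{1/4,e^{-|s|}\}$. In particular, $|s_e|\ge4\Delta_e$. Since $|\ddot\sigma|\le\dot\sigma$, the ratio $\dot\sigma(s+v)/\dot\sigma(s)$ lies in $[e^{-|v|},e^{|v|}]$. Integrating gives

$$|\sigma(s+v)-\sigma(s)|\ge\dot\sigma(s)(1-e^{-|v|})\ge\dot\sigma(s)\frac{|v|}{1+|v|}.$$

**(P2)** By Taylor's theorem, the KL divergence between Bernoulli laws with means $\sigma(s)$ and $\sigma(s')$ is at most $\frac12(s-s')^2$ times the maximum of $\dot\sigma$ between $s$ and $s'$.

**(P3)** For $\mu,\mu'\in[0,1]$,

$$\sqrt{\mu\mu'}+\sqrt{(1-\mu)(1-\mu')}\le\sqrt{1-(\mu-\mu')^2}\le e^{-(\mu-\mu')^2/2}.$$

**(P4)** Any two rankings satisfy $K(\tau,\tau')\le\sum_i|\tau(i)-\tau'(i)|$ [14].

**(P5)** The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$. Suppose two instances present the same query in round $t$ and order $q$ of its pairs oppositely. Applying the inequality to each of these pairs shows that the two expected regrets in round $t$ sum to at least $\frac q2e^{-\mathrm{KL}}$. Here KL is the divergence between the laws of the ranker's history. By the chain rule, if the instances share their queries so far and their rule for silence, it equals the expected sum of the divergences of the labels received.

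## Appendix B. Proof of Lemma 1

**Part (c).** Let $H=M_{t+1}-M_t$. Since $|\mathcal G_t|\le L/2$ and $\ell_e\le1/L$, we have $0\preceq H\preceq I\preceq M_t$. For $0\preceq A\preceq I$, we have $I-(I+A)^{-1}\succeq A/2$. Taking $A=M_t^{-1/2}HM_t^{-1/2}$ gives

$$M_t^{-1}-M_{t+1}^{-1}\succeq\tfrac12M_t^{-1}HM_t^{-1}.$$

Also $\ell_e\le\|M_t^{-1}x_e\|$, because $\|x_e\|\le1$. Taking traces, we get

$$\operatorname{tr}M_t^{-1}-\operatorname{tr}M_{t+1}^{-1}\ge\frac\beta2\sum_{e\in\mathcal G_t}\ell_e^3r_e^2.$$

Since $\operatorname{tr}M_1^{-1}=d/L$, summing over $t$ gives

$$\sum_t\sum_{e\in\mathcal G_t}\ell_e^3r_e^2\le\frac{10dB}{L}\le V.\tag{3}$$

**A pathwise inequality.** Define

$$\Phi_t=\|\hat\theta_t-\theta^*\|_{M_t}^2,\qquad h_t=\sum_{e\in\mathcal G_t}\ell_er_ex_e,\qquad X_e=r_e(\hat s_e-s_e),\qquad Y_e=2X_e-\beta X_e^2.$$

Projection onto $\Theta$ does not increase the $M_{t+1}$-distance to $\theta^*$. Hence

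$$\Phi_{t+1}\le\|\hat\theta_t-\theta^*\|_{M_{t+1}}^2-2h_t^\top(\hat\theta_t-\theta^*)+\|h_t\|_{M_{t+1}^{-1}}^2=\Phi_t-\sum_{e\in\mathcal G_t}\ell_eY_e+\|h_t\|_{M_{t+1}^{-1}}^2.$$

By $M_{t+1}\succeq M_t$ and Cauchy–Schwarz, the last term is at most $\frac L2\sum_{e\in\mathcal G_t}\ell_e^3r_e^2$. Using (3) and $\Phi_1\le LB^2$, we obtain

$$\Phi_{t+1}+\sum_{t'\le t}\sum_{e\in\mathcal G_{t'}}\ell_eY_e\le LB^2+5dB.\tag{4}$$

**A supermartingale.** Let $\mathbb E_e$ denote expectation given everything that precedes the label $y_e$, as in (A2). Then $\mathbb E_eX_e=\psi_e$. Since $|\hat s_e-s_e|\le2B$, we have $\psi_e\le2B$, and (P1) gives

$$\mathbb E_eX_e^2=\dot\sigma(s_e)(\hat s_e-s_e)^2+\psi_e^2\le(1+2B)\psi_e+2B\psi_e\le5B\psi_e.$$

It follows that $\mathbb E_eY_e\ge\psi_e$. Moreover $|Y_e|\le3|X_e|\le6B$, so $\mathbb E_eY_e^2\le45B\psi_e$. Put $\nu=1/(90B)$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with $\ell_e\le1$, we get

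$$\mathbb E_e\,e^{-\nu\ell_eY_e}\le1-\nu\ell_e\psi_e+45B\nu^2\ell_e^2\psi_e\le e^{-\nu\ell_e\psi_e/2}.$$

The running product of the factors $\exp(\nu\ell_e(\psi_e/2-Y_e))$, taken over the labels in order of arrival, is therefore a nonnegative supermartingale starting at 1. Let $\zeta$ be the logarithm of its supremum. Ville's maximal inequality gives $\mathbb P(\zeta>a)\le e^{-a}$.

Every partial sum of $\ell_e(\psi_e/2-Y_e)$ is at most $90B\zeta$. Adding this to (4) shows that, for all $t\ge0$,

$$\Phi_{t+1}+\frac12\sum_{t'\le t}\sum_{e\in\mathcal G_{t'}}\ell_e\psi_e\le LB^2+5dB+90B\zeta\le U.$$

This proves (b). It also proves (a), because $(\hat s_e-s_e)^2\le\Phi_t\ell_e$ by Cauchy–Schwarz. ∎

## Appendix C. Proof of Theorem 1

### C.1 Proof of Lemma 2

The tail bound on $\zeta$ gives $\mathbb E(1+\zeta)^3\le16$ and $\mathbb E(1+\zeta)^9\le e\cdot9!\le10^6$.

Let $e\in W_t^c$. Then $\hat s_e$ and $s_e$ have opposite signs, so Definition 1 and Lemma 1(a) give

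$$V^3\ell_e\le\hat s_e^{\,4}\le(\hat s_e-s_e)^4\le U^2\ell_e^2.$$

Thus $\ell_e\ge V^3/U^2$. The opposite signs also give $\psi_e\ge\Delta_e|s_e|\ge4\Delta_e^2$. By Lemma 1(b),

$$\sum_t\sum_{e\in\mathcal G_t\cap W_t^c}\Delta_e^2\le\frac14\cdot\frac{U^2}{V^3}\cdot2U=\frac{(1+\zeta)^3}2.$$

Taking expectations proves the first claim.

Now let $e$ be uncertain. Since $U\ge V\ge1$ and $\ell_e\le1$,

$$4\Delta\le|s_e|\le(V^3\ell_e)^{1/4}+(U\ell_e)^{1/2}\le2(U^3\ell_e)^{1/4}.$$

Thus $\ell_e\ge\Delta^4/U^3$. By Lemma 1(c),

$$\sum_t\sum_{e\in\mathcal G_t^u}r_e^2\le VU^9\Delta^{-12}.$$

The right side has expectation at most $N$. Since $\mathbb E_er_e^2\ge\dot\sigma(s_e)$, the second claim follows. ∎

### C.2 Proof of Lemma 3

Define

$$\Lambda_t(\theta)=\prod_{e\in\mathcal G_t^u}\frac{P_\theta(y_e)}{P_{\theta^*}(y_e)},\qquad Z_t=\int\prod_{t'<t}\Lambda_{t'}^{1/4}\,dw_1.$$

Here $w_1$ is uniform on $\Theta$, $Z_1=1$, and $Z_{t+1}/Z_t=\int\Lambda_t^{1/4}dw_t$. We bound $-\mathbb E\log Z_{T+1}$ from both sides.

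**Lower bound.** Fix $\theta$ and put $J=\frac12\sum_{e\in\mathcal G_t\cap W_t^u(\theta)}\Delta_e^2$. If $e\in W_t^u(\theta)$, then $|\sigma(x_e^\top\theta)-\sigma(s_e)|\ge\Delta_e$. By (A2) and (P3), the factor that each label contributes to $\Lambda_t^{1/2}e^J$ has conditional mean at most 1. Hence $\mathbb E[\Lambda_t^{1/2}e^J\mid\mathcal F_t]\le1$.

The AM–GM inequality gives $\Lambda_t^{1/4}\le\frac12(\Lambda_t^{1/2}e^J+e^{-J})$. Also $1-e^{-z/2}\ge\frac13\min\{1,z\}$ for $z\ge0$. Therefore

$$\mathbb E[\Lambda_t(\theta)^{1/4}\mid\mathcal F_t]\le1-\tfrac16\mathbb E[I_t(\theta)\mid\mathcal F_t].$$

Integrate against $w_t$, use $-\log z\ge1-z$, and sum over $t$ to obtain

$$\frac16\,\mathbb E\sum_{t\le T}\int I_t\,dw_t\le-\mathbb E\log Z_{T+1}.\tag{5}$$

**Upper bound.** Put $\varepsilon=1/(2B\sqrt N)$ and $\Theta'=(1-\varepsilon)\theta^*+\varepsilon\Theta$. Then $\Theta'\subseteq\Theta$ and $w_1(\Theta')=\varepsilon^d$. Every $\theta\in\Theta'$ satisfies $|x_e^\top\theta-s_e|\le N^{-1/2}\le1$ for all pairs $e$. For such $\theta$, (P1), (P2) and Lemma 2 give

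$$-\mathbb E\sum_{t\le T}\log\Lambda_t(\theta)\le\frac{3}{2N}\,\mathbb E\sum_{t\le T}\sum_{e\in\mathcal G_t^u}\dot\sigma(s_e)\le\frac32.$$

Restrict the integral defining $Z_{T+1}$ to $\Theta'$ and apply Jensen's inequality. This gives $-\mathbb E\log Z_{T+1}\le d\log(1/\varepsilon)+1$. Combine this with (5) and let $T\to\infty$. ∎

### C.3 Proof of Lemma 4

We drop the index $t$ and write $W=W_t(\tilde\theta_t)$.

**(a)** Let $c(i)$ be one plus the number of losses of document $i$ in the tournament. The difference $|c(i)-\tau^*(i)|$ is at most the number of pairs in $W$ that contain $i$. Hence $\sum_i|c(i)-\tau^*(i)|\le2|W|$.

The ranking $\tau$ sorts by increasing $c$, so it minimizes $\sum_i|c(i)-\pi(i)|$ over all permutations $\pi$. Indeed, exchanging two values of $\pi$ that are out of order relative to $c$ never increases this sum. With $m_i=|\tau(i)-\tau^*(i)|$, the triangle inequality now gives

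$$\sum_im_i\le\sum_i|\tau(i)-c(i)|+\sum_i|c(i)-\tau^*(i)|\le4|W|.$$

Part (a) follows from (P4).

**(b)** If $e=(i,j)$ is stretched, then $m_i+m_j\ge k_e-\rho_e>32\rho_e$. So one of its documents, say $i$, has $\rho_e<m_i/16$, and we charge $e$ to $i$. At most two documents lie at any given true distance from $i$, so $i$ is charged at most $m_i/8$ times. The number of stretched pairs is thus at most $\sum_im_i/8\le|W|/2$. ∎

### C.4 Proof of Lemma 5

All probabilities are conditional on $\mathcal F_t$ and $\tilde\theta_t$, which determine $\tau_t$.

**Probability of a label.** Suppose that $e$ is proposed. The other proposals are independent of this event. The probability that one of them shares a position with $e$ is at most

$$4\sum_{k\ge1}\frac1{16k^2}=\frac{\pi^2}{24}.$$

The sum of their squared lengths has mean at most $L^2/32$, so it exceeds $L^2$ with probability at most $1/32$. If neither event occurs, then $e\in D_t$, since $k_e^2\le L^2$. As $\pi^2/24+1/32<1/2$, assumption (A3) gives

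$$\mathbb P(e\in\mathcal G_t)\ge\frac{p}{32k_e^2}.\tag{6}$$

**Size of the gap.** Consecutive documents in $\tau_t^*$ differ in score by at least $4\Delta$, so $|s_e|\ge4g\rho_e$. Since $g\rho_e\le1$ and $\tanh$ is concave on $[0,\infty)$,

$$\Delta_e=\tfrac12\tanh(|s_e|/2)\ge\tfrac12\tanh(2g\rho_e)\ge\tfrac12\tanh(2)\,g\rho_e\ge g\rho_e/3.$$

If $e$ is not stretched, this gives $\Delta_e\ge gk_e/99$.

**Combining the two.** Let $S'$ consist of the pairs of $S$ that are not stretched. Definition 2 ensures that $\sum_{e\in D_t}k_e^2\le2L^2$, and $gL\le1$. Hence

$$\sum_{e\in\mathcal G_t\cap S'}\Big(\frac{gk_e}{99}\Big)^2\le\min\Big\{1,\sum_{e\in\mathcal G_t\cap S}\Delta_e^2\Big\}.$$

By (6), the left side has expectation at least $c_0pg^2|S'|$. By Lemma 4(b), $|S'|\ge|S|-|W_t(\tilde\theta_t)|/2$. ∎

### C.5 Proof of Theorem 1

Let $a_t=\mathbb E[\,|W_t(\tilde\theta_t)|\mid\mathcal F_t]$. The sampling accuracy in Step 2 gives

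$$\int|W_t(\theta)|\,dw_t(\theta)\ge a_t-L^2/t^2.$$

Apply Lemma 5 with $S=W_t(\theta)$ for each fixed $\theta$, average over $\tilde\theta_t$, and integrate against $w_t$. Since $\min\{1,y+z\}\le y+\min\{1,z\}$ for $y,z\ge0$, we get

$$c_0pg^2\Big(\frac{a_t}2-\frac{L^2}{t^2}\Big)\le\mathbb E\Big[\sum_{e\in\mathcal G_t\cap W_t^c}\Delta_e^2+\int I_t\,dw_t\ \Big|\ \mathcal F_t\Big].$$

Take expectations, sum over $t$, and use Lemmas 2, 3 and 4(a):

$$R_T\le4\sum_{t\le T}\mathbb Ea_t\le\frac{8\big(14+6d\log(2B\sqrt N)\big)}{c_0\,p\,g^2}+16L^2.$$

Finally, $g^{-2}\le L^2+\Delta^{-2}$ and $\log(2B\sqrt N)=O(\log(dLB/\Delta))$, which gives the stated bound. By monotone convergence, the total number of mis-ordered pairs has finite expectation, so it is finite almost surely. ∎

## Appendix D. Proof of Theorem 2

Let $\gamma=\sigma^{-1}(\frac12+\Delta)$. Since $\Delta\le1/4$, we have $4\Delta\le\gamma\le5\Delta$ and $\gamma\le\log3$. Assumption (A1) says that the scores within a query differ by at least $\gamma$.

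In each round, an independent coin with success probability $p$ is tossed. On success, all pairs of $D_t$ receive independent labels. Otherwise, all are silent. Thus (A2) and (A3) hold.

**The instances.** We will choose a block size $b\le L/2$, an offset $\Gamma\ge b\gamma$ and a phase length $m$. Put

$$a=B/\sqrt d,\qquad n=\big\lfloor\log_4\big(a/(10\Gamma)\big)\big\rfloor.$$

Both of our choices will satisfy $\Gamma\le30L\Delta\log L$, so that

$$n\ge\log_4\frac{B}{1200\,\Delta\sqrt d\,L\log L}.\tag{7}$$

We may assume that the right side is positive, since the theorem is trivial otherwise. Then $n\ge1$.

Let $v_0,\dots,v_{d-1}$ be an orthonormal basis. For $\omega\in\{\pm1\}^{(d-1)\times n}$, set

$$\theta^\omega=\frac B2v_0+a\sum_{j=1}^{d-1}\sum_{k=1}^n\omega_{jk}4^{-k}v_j.$$

Then $\|\theta^\omega\|^2\le B^2/4+B^2/9$, so $\theta^\omega\in\Theta$.

The rounds are divided into phases $(j,k)$ of $m$ rounds each, in lexicographic order. We take $T\ge(d-1)nm$ and repeat the last query after the last phase. The query of phase $(j,k)$ has two blocks of documents, $x_i=(2i\gamma/B)v_0$ and $x_{b+i}=x_i+z$ for $1\le i\le b$, where

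$$z=\frac{3\Gamma4^k}{2a}\Big(v_j-\frac{2a}B\sum_{h<k}\omega_{jh}4^{-h}\,v_0\Big).$$

We have $\|z\|\le3\Gamma4^n/a\le3/10$, and $\|x_i\|\le2\Gamma/a\le1/20$ for $i\le b$. So all documents have norm at most $1/2$. The offset in score between the blocks is

$$z^\top\theta^\omega=\frac{3\Gamma}2\sum_{h\ge k}\omega_{jh}4^{k-h}.$$

It has the sign of $\omega_{jk}$ and absolute value at least $\Gamma$. Documents in different blocks therefore differ in score by at least $\Gamma-(b-1)\gamma\ge\gamma$. Thus (A1) holds, and $\omega_{jk}$ decides the order of all $b^2$ cross pairs.

**Flipping one digit.** Let $\omega$ and $\omega'$ differ only at $(j,k)$. The two instances have the same queries through the end of phase $(j,k)$. Up to that time, their label laws differ only on cross pairs in the phases $(j,h)$ with $h\le k$. There the score differences change by $3\Gamma4^{h-k}$.

*Case 1: $L\Delta\le1$.* Take $b=1$, $\Gamma=\gamma$ and $m=\lceil1/(p\gamma^2)\rceil$. By (P2), the divergence between the histories through the end of phase $(j,k)$ is at most

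$$pm\cdot\frac{9\gamma^2}8\cdot\frac{16}{15}\le1.2\,(1+\gamma^2)<3.$$

By (P5), the two regrets in any round of this phase sum to at least $e^{-3}/2$. Average over a uniformly random $\omega$ and sum over all rounds. The average regret is at least $(d-1)nm\,e^{-3}/4$, which is at least a constant multiple of $dn/(p\Delta^2)$.

*Case 2: $L\Delta>1$.* Take $b=\lfloor L/2\rfloor$, $\Gamma=5L\Delta+20\log L$ and $m=\lceil1/(2p)\rceil$. Then $2b\gamma\le\Gamma\le30L\Delta\log L$.

Fix a round of phase $(j,k)$, and condition on the event that all earlier coins of this phase failed. This event has the same probability under both instances, namely at least $1-(m-1)p\ge1/2$. In a phase $(j,h)$ with $h<k$, the score difference of a cross pair has the same sign under both instances and absolute value at least $\Gamma/2$. By (P1) and (P2), the conditional divergence is at most

$$pm\cdot b\cdot\frac{9\Gamma^2e^{-\Gamma/2}}{2\cdot15}<1.$$

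Here we used $pm\le3/2$, $\Gamma^2e^{-\Gamma/4}\le9$ and $e^{-\Gamma/4}\le L^{-5}$. By (P5), the two unconditional regrets in this round sum to at least $b^2/(4e)$. The average regret is therefore at least $(d-1)nmb^2/(8e)$, which is at least a constant multiple of $dnL^2/p$.

In each case we have obtained the larger of $\Delta^{-2}$ and $L^2$. Some $\omega$ has regret at least the average, and (7) completes the proof. ∎

## Appendix E. Proof of Theorem 3

### E.1 Lower bound

We use the standard change-of-measure argument for bandits [15], with $\gamma$ and the coins of Appendix D. Every round presents the same four documents,

$$x_i=\frac{2i\gamma}Bv_0,\qquad x_{2+i}=x_i+\frac{4\gamma}Bv_1\qquad(i=1,2).$$

Their norms are at most $4\sqrt2\gamma/B\le1/2$. Consider the two parameters $\theta^\pm=\frac B2(v_0\pm v_1)$. The scores are $(\gamma,2\gamma,3\gamma,4\gamma)$ under $\theta^+$ and $(\gamma,2\gamma,-\gamma,0)$ under $\theta^-$. So (A1) holds, and the four pairs between the blocks $\{1,2\}$ and $\{3,4\}$ are ordered oppositely.

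Call a round *mixed* if its top two documents come from different blocks. A round that is not mixed has the same feedback law under both parameters. A mixed round has regret at least 1 under both, and by (P2) it contributes at most $p\cdot2\cdot(4\gamma)^2/8=4p\gamma^2$ to the divergence.

Let $R$ be the larger of the two regrets. The total divergence is then at most $y=4p\gamma^2R$. Summing (P5) over the rounds gives $2R\ge2Te^{-y}$. Hence $e^{2y}\ge ye^y\ge4p\gamma^2T$, and

$$R\ge\frac{\log(4p\gamma^2T)}{8p\gamma^2}.$$

If $p\Delta^2T\ge1$, the claim follows from $4\Delta\le\gamma\le5\Delta$. Otherwise it is trivial. ∎

### E.2 Upper bound

This part adapts the data selection argument of [6]. We use the confidence interval of [1, Lemma 1], which rests on [16] and on the time-uniform bound of [17, Theorem 1].

Suppose that labels satisfying (A2) are collected adaptively on vectors $z_1,z_2,\dots$ of norm at most 1. Let $A_n=\lambda I+\sum_{k\le n}z_kz_k^\top$, and let $\bar\theta_n$ be the projected regularized maximum likelihood estimate of [1] based on the first $n$ labels. Then, with probability at least $1-\delta$, for all $n$ and all $\|x\|\le1$,

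$$|\sigma(x^\top\bar\theta_n)-\sigma(x^\top\theta^*)|\le\alpha_n\|x\|_{A_n^{-1}},\qquad
\alpha_n=\frac1{2\dot\sigma(B)}\Big(\frac12\sqrt{\log\frac{\det A_n}{\delta^2\lambda^d}}+\sqrt\lambda B\Big).\tag{8}$$

Take $\delta=1/T$ and $\lambda=\log T\ge1$. When $n$ labels are stored, call a pair *doubtful* if

$$|\sigma(x_e^\top\bar\theta_n)-\tfrac12|\le\alpha_n\|x_e\|_{A_n^{-1}}.$$

If the query has no doubtful pair, sort by $\bar\theta_n$ and store nothing. Otherwise, place one doubtful pair in positions 1 and 2, and store its label if it yields one.

On the event (8), rounds of the first kind have no regret, and every stored vector satisfies $\Delta\le2\alpha_{k-1}\|z_k\|_{A_{k-1}^{-1}}$. Put $h=\log(1+n/\lambda)$. The elliptical potential lemma [17, Lemma 11] gives

$$\sum_{k\le n}\|z_k\|_{A_{k-1}^{-1}}^2\le2\log(\det A_n/\lambda^d)\le2dh.$$

Moreover, $\alpha_k^2\le\lambda(dh+B^2)/\dot\sigma(B)^2$ for all $k\le n$. Therefore

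$$\frac n\lambda\le\frac{8dh\,(dh+B^2)}{\dot\sigma(B)^2\Delta^2}.$$

The right side is polylogarithmic in $n/\lambda$. Hence $n\le\kappa\lambda$ throughout, for a number $\kappa$ that depends only on $d$, $B$ and $\Delta$.

Consider the rounds of the second kind that start with at most $\kappa\lambda$ stored labels. Each stores a label with conditional probability at least $p$, and at most $\kappa\lambda+1$ of them do so. Their expected number is thus at most $(\kappa\lambda+1)/p$. Every round costs at most $L^2$, and (8) fails with probability at most $1/T$. We conclude that

$$R_T\le L^2\Big(\frac{\kappa\log T+1}p+1\Big).\qquad∎$$
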